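# Convex Specifications and False Confidence: a Classification for Stable Multi-Input LTI Systems at Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian data-driven verification, the confidence in a specification is the posterior probability of its feasible set of parameters. This work asks when that set is convex, and when the confidence is calibrated: a violating system should obtain confidence $1-\alpha$ with probability at most $\alpha$. We consider stable linear time-invariant systems that start at rest, inputs in a symmetric box, finitely many half-space labels with non-zero thresholds, Gaussian measurement noise and a flat prior. Calibration and convexity up to null sets are equivalent when they are required of all finite impulse response model sets with more inputs than outputs. For a property that some system satisfies, they hold exactly when it is robustly equivalent to a finite conjunction of invariance formulae and of periodic or antiperiodic recurrence formulae. Otherwise, suitable experiments give some violating system a confidence arbitrarily close to one, with probability arbitrarily close to one.

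## 1 Introduction

Formal verification needs a model, and models of physical systems are usually estimated from noisy data. Haesaert, Van den Hof and Abate [1] combine the two steps for linearly parameterised linear time-invariant (LTI) models. They compute the *feasible set* of parameters whose models satisfy a specification, and report its posterior probability as the *confidence* in the specification. This set is convex for formulae built from half-space propositions by conjunction, next and always. The rest of linear temporal logic (LTL) is set aside in [1] because convexity may fail. Later work on stochastic models treats richer formulae by under-approximating their feasible sets [2].

Where convexity actually ends matters for more than computation. If the confidence is to serve as a certificate, a violating system should earn confidence $0.99$ in at most one experiment out of a hundred. Posterior probabilities need not behave in this way, a phenomenon known as *false confidence* [3], and the discrepancy depends on the curvature of the hypothesis [4, 5]. To our knowledge, it has not been asked which temporal specifications are free of it.

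In this contribution we answer both questions for stable systems at rest, with inputs in a symmetric box and non-zero label thresholds. These are the operating conditions of the case study in [1].

- The convex fragment extends to liveness. Two families of recurrence formulae, which include "infinitely often $y\le b$", have polyhedral feasible sets up to boundary points (Proposition 1).
- It extends no further. Suppose a property has convex robust feasible sets on finite impulse response (FIR) models of all lengths and all numbers of inputs. Then it is robustly equivalent to a finite conjunction of invariance and recurrence formulae (Theorem 5). The property may be any set of words, not necessarily $\omega$-regular.
- Under a flat prior and Gaussian noise, these conjunctions have a calibrated confidence. For every other property, calibration fails as badly as possible on some FIR model set (Theorem 8).
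- For properties $\Box\chi$ with $\chi$ of bounded horizon, the failure already occurs with a single input, unless the property is robustly equivalent to the invariance of a polyhedron (Corollary 9).

## 2 General Framework and Problem Statement

Fix the number $p$ of outputs. A *system* with $m$ inputs is an impulse response $g=(g_k)_{k\ge0}$, $g_k\in\mathbb R^{p\times m}$, for which the sum $\|g\|$ of the moduli of all entries is finite. It starts at rest and its inputs range over $[-1,1]^m$; other symmetric boxes reduce to this one by scaling. Its set of output signals is
$$\mathcal Y(g)=\{g*u:\|u\|_\infty\le1\},\qquad (g*u)_t=\sum_{k\ge0}g_ku_{t-k},$$
where $t\ge0$ and $u_s=0$ for $s<0$.

Vectors carry the maximum norm $|\cdot|$, and $|\cdot|_1$ is the sum of moduli. Let $\mathcal B$ be the unit ball of bounded output signals and $I$ the static identity system. Let $[g\ f]$ be the system that adds the outputs of $g$ and $f$, driven by separate inputs. For $\epsilon>0$ and $|s|\le1$,
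$$\begin{aligned}
&\mathcal Y([g\ f])=\mathcal Y(g)+\mathcal Y(f), &&\mathcal Y(\epsilon I)=\epsilon\mathcal B,\\
&\mathcal Y(f)\subseteq\mathcal Y(g)+\|f-g\|\mathcal B, &&\mathcal Y(sg)\subseteq\mathcal Y(g).
\end{aligned}\tag{1}$$

A *model set* fixes $(A,B)$ with $A$ Schur stable and puts $g_0=D$ and $g_k=CA^{k-1}B$ for $k\ge1$. Its parameter is either $\theta=[C\ D]$, or $\theta=C$ with $D=0$. The FIR model set $\mathcal G_{m,n}$ consists of the $m$-input systems of *length* $n$, meaning that $g_k=0$ for $k\ge n$. We identify such a system with its parameter $[g_0\cdots g_{n-1}]$.

Let $\mathcal A=-\mathcal A$ be a finite set of non-zero row vectors. The *label* of $y\in\mathbb R^p$ is the list of the signs ($+$, $0$ or $-$) of $ay-1$ for $a\in\mathcal A$. The proposition $ay\le1$ is denoted by $\pi_a$. Any finite family of propositions $A_iy\le b_i$ with $b_i\ne0$ is covered by taking the rows $\pm A_i/b_i$.

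A *property* $\psi$ is any set of infinite label sequences, such as the one defined by an LTL formula. We assume throughout that the zero signal satisfies $\psi$, since otherwise no system does.

**Definition 1 (Feasible sets).** A system *satisfies* $\psi$, written $g\vDash\psi$, if all signals in $\mathcal Y(g)$ do. It satisfies $\psi$ *robustly* if $[g\ \epsilon I]\vDash\psi$ for some $\epsilon>0$, that is, if all signals within distance $\epsilon$ of $\mathcal Y(g)$ do (cf. [6]). The corresponding subsets of a model set are $\Theta_\psi$ and $\Theta^r_\psi\subseteq\Theta_\psi$. Two properties are *robustly equivalent* if the same systems, with any number of inputs, satisfy them robustly.

By (1), both sets are star-shaped about the origin and $\Theta^r_\psi$ is open. Small signals have the labels of the zero signal, so $0\in\Theta^r_\psi$.

### 2.1 Calibration of the Bayesian Confidence

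A *design* consists of finitely many independent runs of the measurement set-up of [1]. Each run has a known initial state, a predetermined input, and additive white Gaussian noise whose known positive definite covariance may differ between runs. The runs are not bound by the operating conditions used for verification.

We require an invertible information matrix, with inverse $\Sigma$. If the true parameter is $\theta^0$, the least-squares estimate is $\hat\theta\sim\mathcal N(\theta^0,\Sigma)$. Under a flat prior, the confidence and its mean are
$$c=\mathcal N(\hat\theta,\Sigma)(\Theta_\psi),\qquad \mathbf E_{\theta^0}\,c=\mathcal N(\theta^0,2\Sigma)(\Theta_\psi).\tag{2}$$
For LTL formulae $\Theta_\psi$ is co-analytic, hence Lebesgue measurable. For arbitrary properties we use (2) only where $\Theta_\psi$ is measurable; by Lemma 6 this includes every $\mathcal G_{m,n}$ with $m>p$.

**Definition 2 (Calibration).** The confidence is *calibrated* on a model set if
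$$\mathbf P_{\theta^0}(c\ge1-\alpha)\le\alpha$$
for every design, every $\theta^0\notin\Theta_\psi$ and every $\alpha\in(0,1)$. It is *deceptive* if for every $\alpha\in(0,1)$ there are a design and a $\theta^0\notin\Theta_\psi$ with $\mathbf P_{\theta^0}(c\ge1-\alpha)\ge1-\alpha$.

**Problem 1.** *Characterise the properties whose feasible sets are convex, and those whose confidence is calibrated, irrespective of the model order and of the number of inputs.*

### 2.2 Related Approaches

Convex fragments have been identified for Łukasiewicz logic [7], and convex structure is exploited in trajectory optimisation under temporal constraints [8]. Those works concern convexity in a valuation or in a signal. Here all inputs are quantified away, which changes the answer: $\Box\Diamond\pi_a$ defines a non-convex set of signals, yet its robust feasible set is convex. Gains over periodic inputs are studied in [9], without reference to logic.

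On the statistical side, Martin [4] shows that complements of convex hypotheses typically suffer from false confidence in a Gaussian model. Proposition 2 below is the familiar half-space comparison, which is also used there.

## 3 Convex Specifications of LTI Systems

### 3.1 Gain Formulae

Let $q\ge1$ and $\varsigma\in\{+1,-1\}$. Call a sequence $w$ *$(q,\varsigma)$-periodic* if $w_{k+q}=\varsigma w_k$ for all $k$. For $a\in\mathcal A$ and $k\in\mathbb N\cup\{\infty\}$, the *basic gains* of a system are
$$\|ag\|_{[k]}=\sum_{t\le k}|ag_t|_1,\qquad
\|ag\|_{q,\varsigma}=\sum_{r=0}^{q-1}\Big|\sum_{j\ge0}\varsigma^jag_{r+jq}\Big|_1 .$$
The second is the maximum of $\sum_kag_kw_k$ over $(q,\varsigma)$-periodic $w$ with $\|w\|_\infty\le1$. Both are seminorms bounded by $\|ag\|_{[\infty]}$. On a system of length $n$ they equal $\|ag\|_{[\infty]}$ as soon as $k,q\ge n$.

To the first gain we associate the invariance formula $\Box^k\pi_a=\bigwedge_{t\le k}\bigcirc^t\pi_a$, with $\Box^\infty=\Box$. To the second we associate the *recurrence formula*
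$$\mathsf R_q^\varsigma\pi_a=\Box\Big(\neg\pi_a\to\Diamond\bigvee_{b\in\{a,\varsigma a\}}\big(\neg\pi_b\wedge\bigcirc^q\pi_{\varsigma b}\big)\Big).$$
It says that threshold excursions do not lock into a pattern that repeats every $q$ steps, on the same side if $\varsigma=+1$ and on alternating sides if $\varsigma=-1$. In particular $\mathsf R_1^+\pi_a$ is equivalent to $\Box\Diamond\pi_a$.

A *gain formula* $\phi$ is a finite conjunction of invariance and recurrence formulae. Its gain $\nu_\phi$ is the maximum of the associated basic gains, and is $0$ for the empty conjunction.

**Proposition 1.** *For every gain formula $\phi$ and every system $g$,*
$$\nu_\phi(g)<1\ \Longrightarrow\ g\vDash\phi\ \Longrightarrow\ \nu_\phi(g)\le1.$$
*Moreover, $g$ satisfies $\phi$ robustly if and only if $\nu_\phi(g)<1$.*

**Proof.** It suffices to treat one conjunct. For $\Box^k\pi_a$, the supremum of $ay_t$ over $y\in\mathcal Y(g)$ and $t\le k$ is $\|ag\|_{[k]}$, which gives both implications.

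Suppose that $y=g*u$ violates $\mathsf R_q^\varsigma\pi_a$. Then there is a $t$ with $\varsigma^jay_{t+jq}>1$ for all $j\ge0$. Averaging over $j<N$ gives
$$\sum_kag_kw^N_k>1,\qquad w^N_k=\frac1N\sum_{j<N}\varsigma^ju_{t+jq-k}.$$
Since $|w^N_{k+q}-\varsigma w^N_k|\le2/N$, a subsequence of $w^N$ converges pointwise to a $(q,\varsigma)$-periodic $w$ with $\|w\|_\infty\le1$. Dominated convergence yields $\|ag\|_{q,\varsigma}\ge1$.

Suppose instead that $\|ag\|_{q,\varsigma}>1$. Under a suitable $(q,\varsigma)$-periodic input, $ay_t-\bar y_t\to0$ for a $(q,\varsigma)$-periodic scalar sequence $\bar y$ with $\max\bar y>1$. Scale the input down slightly so that also $|\bar y_t|\ne1$ for all $t$. For large $t$, the excursions of $ay$ beyond $\pm1$ are exactly those of $\bar y$, so the formula is violated.

Finally, each basic gain satisfies $\nu([g\ \epsilon I])=\nu(g)+\epsilon|a|_1$. Together with the two implications, this proves the last claim. $\square$

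**Proposition 2.** *If $\Theta^r_\psi$ is convex and $\Theta_\psi\setminus\Theta^r_\psi$ is null, then the confidence is calibrated. This applies to every gain formula on every model set.*

**Proof.** Let $\theta^0\notin\Theta_\psi$. The open convex set $\Theta^r_\psi$ lies in a half-space $\ell^T(\theta-\theta^0)\le0$ with $\ell\ne0$. Hence, with $\Phi$ the standard normal distribution function,
$$c\le\Phi\big(-\ell^T(\hat\theta-\theta^0)/\sqrt{\ell^T\Sigma\ell}\,\big).$$
The right-hand side is uniformly distributed on $(0,1)$. For a gain formula, $\Theta^r_\phi=\{\nu_\phi<1\}$ is convex, and $\Theta_\phi\setminus\Theta_\phi^r$ lies in its boundary, which is null. $\square$

### 3.2 Case Study: Recurrence Properties

Unlike unbounded invariance, recurrence needs no approximation of a reachable set. For $D=0$,
$$\|ag\|_{q,\varsigma}=\sum_{r=0}^{q-1}\big|aCA^r(I-\varsigma A^q)^{-1}B\big|_1,$$
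so the feasible set is a polyhedron up to boundary points.

The Laguerre model of [1] has inputs $|u|\le0.2$, thresholds $\pm0.5$ and transfer function
$$\sqrt{0.84}\left(\frac{\theta_1}{z-0.4}+\frac{\theta_2(1-0.4z)}{(z-0.4)^2}\right).$$
Up to boundary points, $\Box\Diamond(y\le0.5)$ holds on the strip $|\theta_1+\theta_2|\le2.5\sqrt{3/7}$. The formula $\mathsf R_1^-(y\le0.5)$, which excludes permanent chattering across the band, holds on $|\theta_1-\theta_2|\le2.5\sqrt{7/3}$. Each confidence is therefore a difference of two values of $\Phi$, and is calibrated.

### 3.3 Classification of the Convex Properties

Throughout this section, assume that $\Theta^r_\psi$ is convex on $\mathcal G_{m,n}$ for all $m,n\ge1$. Call a system *robust* if it satisfies $\psi$ robustly.

Let $\mathcal K$ be the union of the sets $\mathcal Y(g)$ over all robust FIR systems. Every signal in $\mathcal K$ satisfies $\psi$, and $\mathcal K$ is symmetric. It is open, because $[g\ \epsilon I]$ is robust for small $\epsilon$ whenever $g$ is. It is convex, because for robust $g$ and $f$ the system $[(1-\lambda)g\ \ \lambda f]$ lies between $[g\ 0]$ and $[0\ f]$ in a common model set.

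Thus $\mathcal K=\{\mu<1\}$ for a seminorm $\mu$ on bounded signals, with $\mu\le\kappa\|\cdot\|_\infty$ for some $\kappa$. For any system define
$$\gamma(g)=\sup_{y\in\mathcal Y(g)}\mu(y).$$
For each number of inputs this is a seminorm with $\gamma(g)\le\kappa\|g\|$, and
$$g\text{ is robust}\iff\gamma(g)<1.\tag{3}$$

To see (3), note first that $\gamma(g)<1$ gives $\mathcal Y(g)+\epsilon\mathcal B\subseteq\mathcal K$ for small $\epsilon$. Conversely, let $[g\ 3\epsilon I]\vDash\psi$. Choose $\eta>0$ and an FIR system $f$ within distance $\epsilon$ of both $g$ and $(1+\eta)g$. By (1), $[f\ \epsilon I]$ is robust and its outputs include $(1+\eta)\mathcal Y(g)$. Hence $\gamma(g)\le1/(1+\eta)$.

Call an input *saturated* if all its entries at times $t\ge0$ are $\pm1$. A *contact* of a signal $y$ is a pair $(t,a)$ with $a\in\mathcal A$ and $ay_t=1$. The next lemma shows that, at a smooth boundary point, only the contacts produced by saturated inputs can obstruct robustness.

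**Lemma 3.** *Let $g\in\mathcal G_{m,n}$ have $\gamma(g)=1$, and let the restriction of $\gamma$ to $\mathcal G_{m,n}$ be differentiable at $g$. Let $f$ be a system such that, for every saturated $\bar u$, some $x\in\mathcal Y(f)$ has all the contacts of $g*\bar u$. Then $\gamma(f)\ge1$.*

**Proof.** Suppose that $\gamma(f)=1-\beta$ with $\beta>0$. We show that $g$ is robust, which contradicts (3).

Under saturated inputs, $(g*\bar u)_t$ takes finitely many values. Choose $r>0$ so that the ball of radius $r$ about each value meets only those hyperplanes $ay=1$ that contain the value. Fix $\delta\in(0,1)$ with
$$\delta\|g\|\le r/2,\qquad\kappa\delta\|g\|\le\beta/2.$$

Let $y=g*u$ with $\|u\|_\infty\le1$. Call a time $t$ *free* if $|u^j_{t-k}|\le1-\delta$ for some channel $j$ and some $0\le k\le\min(t,n-1)$. Select one such pair $(j,k)$ for each free time.

**1. Perturbations at free times have no first-order cost.** We claim that every $w$ supported on the free times, with $\|w\|_\infty\le\rho$, satisfies
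$$\mu(y+w)\le1+o(\rho)\qquad(\rho\to0),\tag{4}$$
uniformly in $u$ and $w$.

Let $E_i$, $i=(l,j,k)$, be the $M=pmn$ coordinate vectors of $\mathcal G_{m,n}$. The system $E_i$ copies input $j$ to output $l$ with delay $k$. Define an input $v_i$ as follows. For each free $t$ whose selected pair is $(j,k)$, its $j$th entry at time $t-k$ is $\delta w^l_t/\rho$. All its other entries are zero.

Then $\|u\pm v_i\|_\infty\le1$ and $w=(\rho/\delta)\sum_iE_i*v_i$. With $\tau=M\rho/\delta$,
$$y+w=\frac1{2M}\sum_i\big[(g+\tau E_i)*(u+v_i)+(g-\tau E_i)*(u-v_i)\big].$$
By differentiability,
$$\mu(y+w)\le\frac1{2M}\sum_i\big[\gamma(g+\tau E_i)+\gamma(g-\tau E_i)\big]=1+o(\tau),$$
which proves (4).

**2. A signal with the same labels.** Let $0<\eta\le1/2$ and $y'=y+e$ with $\|e\|_\infty\le\eta^2$. Round $u$ to a nearest saturated input $\bar u$ and put $\bar y=g*\bar u$. Let $x\in\mathcal Y(f)$ have all the contacts of $\bar y$. Define
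$$y''=(1-\eta)(y+w)+\eta x+e+d,$$
where
$$(w_t,d_t)=\begin{cases}\big(\tfrac{\eta}{1-\eta}(y_t-x_t),\ 0\big)&\text{if $t$ is free,}\\[2pt] \big(0,\ \eta(y_t-\bar y_t)\big)&\text{otherwise.}\end{cases}$$

At a free time, $y''_t=y'_t$. At any other time,
$$|y_t-\bar y_t|\le\delta\|g\|,\qquad y''_t=y'_t+\eta(x_t-\bar y_t).$$
If $\eta^2+\eta(\|f\|+\|g\|)<r/2$, both $y'_t$ and $y''_t$ then lie within $r$ of $\bar y_t$. They are therefore on the same side of every hyperplane that misses $\bar y_t$. If $a\bar y_t=1$, then $ax_t=1$, and so $ay''_t=ay'_t$. Hence $y'$ and $y''$ have the same labels at all times.

**3. This signal lies in $\mathcal K$.** We have $\|w\|_\infty\le2\eta(\|f\|+\|g\|)$ and $\|d\|_\infty\le\eta\delta\|g\|$. By (4),
$$\mu(y'')\le(1-\eta)(1+o(\eta))+\eta(1-\beta)+\kappa\eta^2+\tfrac12\eta\beta=1-\tfrac12\eta\beta+o(\eta).$$
For a sufficiently small $\eta$, independent of $u$ and $e$, this is less than one. Then $y''$ satisfies $\psi$, and so does $y'$. Thus $[g\ \eta^2I]\vDash\psi$. $\square$

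For a generic system, all contacts come from a single input pattern. The ways in which this pattern can overlap itself single out a basic gain.

**Lemma 4.** *For almost every $g\in\mathcal G_{m,n}$ with $\gamma(g)>0$, there is a basic gain $\nu$ with $\nu(g)\ge\gamma(g)$ such that $\nu(f)\le\gamma(f)$ for all $f$ of length at most $n/2$, with any number of inputs.*

**Proof.** The *window* of a saturated input at time $t$ is $J=(\bar u_t,\dots,\bar u_{t-n+1})$, indexed by $k=0,\dots,n-1$. Thus $a(g*\bar u)_t=\sum_kag_kJ_k$. These expressions are finitely many linear forms in $g$. As $J\ne0$ has entries in $\{0,\pm1\}$, a form determines the pair $(a,J)$ up to a common sign.

For almost every $g$, distinct forms take distinct values and the convex function $\gamma$ is differentiable [10, Theorem 25.5]. Both conditions are invariant under positive scaling, so let $\gamma(g)=1$. By Lemma 3 with $f=0$, some form takes the value one. Consequently there is a pair $(a,J)$ with $\sum_kag_kJ_k=1$ such that every contact of every saturated response is of the form $(t,\sigma_ta)$, with $\sigma_t=\pm1$ and window $\sigma_tJ$.

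By homogeneity, it suffices to find $\nu$ with $\nu(g)\ge1$ such that Lemma 3 applies to every $f$ of length at most $n/2$ with $\nu(f)=1$.

**1. The window reaches back to negative times.** Then $J_k\ne0$ exactly for $k\le k_0$, where $k_0<n-1$, and contacts occur only at time $k_0$. Take $\nu(f)=\|af\|_{[k_0]}$, so that $\nu(g)\ge1$. If $\nu(f)=1$, then $f$ has outputs with $ax_{k_0}=1$ and with $ax_{k_0}=-1$. So Lemma 3 applies.

**2. The window has no zero entries.** Call $(d,\sigma)$, with $d\ge1$ and $\sigma=\pm1$, a *period* of $J$ if $J_{k+d}=\sigma J_k$ for $0\le k<n-d$. Choose a period $(q,\varsigma)$ with $q$ minimal, and take $\nu(f)=\|af\|_{q,\varsigma}$. Since $J$ extends to a $(q,\varsigma)$-periodic sequence, $\nu(g)\ge1$.

We claim that two contact times $t$ and $t+d$ of one saturated response, with $0<d<n/2$, satisfy
$$q\mid d,\qquad\sigma_t\sigma_{t+d}=\varsigma^{d/q}.\tag{5}$$
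This is a signed version of the periodicity lemma of Fine and Wilf [11]. The overlap of the two windows makes $(d,\sigma_t\sigma_{t+d})$ a period, so $q\le d$ and $d+q<n$. Whenever $(d,\sigma)$ is a period with $d>q$ and $d+q\le n$, so is $(d-q,\sigma\varsigma)$, because for $0\le k<n-d+q$,
$$J_{k+d-q}=\begin{cases}\sigma J_{k-q}=\sigma\varsigma J_k&\text{if }k\ge q,\\ \varsigma J_{k+d}=\sigma\varsigma J_k&\text{if }k<q.\end{cases}$$
Repeated subtraction ends at a period of length at most $q$. It must be $(q,\varsigma)$, since $q$ is minimal and a period shorter than $n$ has a unique sign. This proves (5).

Now let $f$ have length $\ell\le n/2$ and $\nu(f)=1$. Choose a $(q,\varsigma)$-periodic $w$ with $\|w\|_\infty\le1$ and $\sum_kaf_kw_k=1$. Given a saturated response of $g$, define an input $v$ for $f$ by
$$v_{t-k}=\sigma_tw_k\qquad(t\text{ a contact time},\ 0\le k<\ell),$$
and by zero elsewhere. The indices are non-negative because $t\ge n-1$, and overlapping prescriptions agree by (5). Then $\sigma_ta(f*v)_t=1$ at every contact time, so Lemma 3 applies. $\square$

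**Theorem 5 (Classification).** *In the setting of Section 2, $\Theta^r_\psi$ is convex on $\mathcal G_{m,n}$ for all $m,n\ge1$ if and only if $\psi$ is robustly equivalent to a gain formula.*

**Proof.** Sufficiency follows from Proposition 1. For necessity, let $\mathcal V$ be the set of basic gains $\nu$ such that $\nu\le\gamma$ on all FIR systems, and hence by continuity on all systems.

Fix a system $g$ with $m$ inputs and $\gamma(g)>0$. For large $n$ choose $g^n\in\mathcal G_{m,n}$ as in Lemma 4, with $\|g^n-g\|\to0$, and let $\nu_n$ be the resulting gains. Along a subsequence the row $a$ is constant, and either $\nu_n$ is constant or its index $k$ or $q$ tends to infinity.

In the first case let $\nu=\nu_n$. In the second let $\nu(f)=\|af\|_{[\infty]}$. In both cases $\nu\ge\nu_n$, and for each FIR system $f$ we have $\nu(f)=\nu_n(f)\le\gamma(f)$ for large $n$. Thus $\nu\in\mathcal V$. Passing to the limit in $\nu(g^n)\ge\gamma(g^n)$ gives $\nu(g)=\gamma(g)$.

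Hence $\gamma$ is the pointwise maximum of $\mathcal V\cup\{0\}$. If $\mathcal V$ contains infinitely many gains with the same row $a$, their indices are unbounded. Then $\|a\,\cdot\|_{[\infty]}$ belongs to $\mathcal V$ and dominates them. So $\gamma=\nu_\phi$ for a gain formula $\phi$, and (3) and Proposition 1 conclude the proof. $\square$

**Remark.** Convexity on one model set is not enough. For $p=1$ and $\pi=(y\le1)$, the feasible set of $\Box(\pi\vee\bigcirc\pi)$ on $\mathcal G_{1,2}$ is given by $|g_0|+|g_1|\le1$ where $g_0g_1\ge0$, and by $g_0^2+g_1^2\le|g_0|+|g_1|$ elsewhere. This is a square with two half-discs attached. It is convex, but it is not the unit ball of a maximum of basic gains.

### 3.4 Calibration or False Confidence

We first show that robustness does not affect the confidence when there are more inputs than outputs.

**Lemma 6.** *For every property and $m>p$, the set $\Theta_\psi\setminus\Theta^r_\psi$ is null in $\mathcal G_{m,n}$.*

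**Proof.** Let $G(\zeta)=\sum_kg_k\zeta^k$. For almost every $g$, the minors formed by columns $1,\dots,p$ and by columns $2,\dots,p+1$ are non-zero and coprime. Indeed, their resultant is a polynomial in $g$. It does not vanish when the only non-zero entries are $G_{ii}=1$ and $G_{i,i+1}=\zeta^{n-1}$, since the minors are then $1$ and $\zeta^{p(n-1)}$.

For such $g$, Bézout's identity and the two adjugate matrices give a polynomial right inverse of $G$. Therefore $\epsilon\mathcal B\subseteq\mathcal Y(g)$ for some $\epsilon>0$, and by convexity
$$\mathcal Y(sg)+(1-s)\epsilon\mathcal B\subseteq\mathcal Y(g)\qquad(0\le s<1).$$
Up to a null set, $\Theta_\psi\setminus\Theta^r_\psi$ thus lies in the set of $g\notin\Theta^r_\psi$ such that $sg\in\Theta^r_\psi$ for all $s\in[0,1)$. This set is Borel and meets each ray at most once, so it is null. $\square$

The first step of the next proof follows the idea behind Tietze's local criterion for convexity [12].

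**Lemma 7.** *If $\Theta_\psi\subseteq\mathcal G_{m,n}$ is measurable and its interior $W$ is not convex, then the confidence is deceptive on $\mathcal G_{m,n}$.*

**Proof.** **1. A line that leaves $W$ at an isolated point.** The set $W$ is open, star-shaped and contains the origin. Choose $\theta^1,\theta^2\in W$ whose segment leaves $W$, and scale them up slightly within $W$. The compact set
$$S=\{(s,t):s,t\ge0,\ s+t\le1,\ s\theta^1+t\theta^2\notin W\}$$
misses the axes and contains a point with $s+t<1$. For small $\epsilon>0$, a minimiser $(s_0,t_0)$ of $s+t+\epsilon st$ on $S$ is therefore interior to the triangle.

Along the line through $(s_0,t_0)$ with direction $(1+\epsilon s_0,-1-\epsilon t_0)$, this function has a strict maximum at $(s_0,t_0)$. Hence there are $\theta^*\notin W$ and $V\ne0$ such that $\theta^*+\lambda V\in W$ for all sufficiently small $\lambda\ne0$.

**2. A design that leaves only this line uncertain.** A run of one sample measures $\theta\xi$ with noise, where $\xi\in\mathbb R^{mn}$ is chosen freely through the initial state and the input.

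Suppose a matrix $X$ satisfies $b^TX\xi=0$ whenever $b^TV\xi=0$. Then $X\xi\in\mathbb R\,V\xi$ for every $\xi$, which forces $X\in\mathbb RV$. So there are finitely many pairs $(b_i,\xi_i)$ for which the quadratic form $Q(X)=\sum_i(b_i^TX\xi_i)^2$ has kernel $\mathbb RV$. Adding pairs with $b_i=0$, we may assume that $Q_0(X)=\sum_i(X\xi_i)^T(X\xi_i)$ is positive definite.

Give run $i$ the inverse noise covariance $Kb_ib_i^T+\sigma^{-2}I$. The information form is $KQ+\sigma^{-2}Q_0$. As $K\to\infty$,
$$\Sigma\to\frac{\sigma^2}{Q_0(V)}\operatorname{vec}(V)\operatorname{vec}(V)^T.$$

**3. The confidence.** The weak limit of $\mathcal N(\theta^*,2\Sigma)$ is a non-degenerate Gaussian on the line $\theta^*+\mathbb RV$. For small $\sigma$ it gives $W$ a mass greater than $1-\alpha^2$. Since $W$ is open, the same holds for some finite $K$.

Fix this design. As $\theta^*\notin W$, there are parameters $\theta^0\notin\Theta_\psi$ arbitrarily close to $\theta^*$. By (2) and continuity, one of them has $\mathbf E_{\theta^0}c>1-\alpha^2$. Markov's inequality gives $\mathbf P_{\theta^0}(1-c>\alpha)\le\alpha$. $\square$

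**Theorem 8 (Dichotomy).** *In the setting of Section 2, the following are equivalent for a property $\psi$.*

1. *The confidence is calibrated on $\mathcal G_{m,n}$ for all $m>p$ and all $n$.*
2. *The set $\Theta_\psi$ is convex up to a null set on $\mathcal G_{m,n}$ for all $m>p$ and all $n$.*
3. *The property $\psi$ is robustly equivalent to a gain formula $\phi$.*

*If they hold, $\psi$ and $\phi$ have the same confidence on each of these model sets. If they fail, the confidence in $\psi$ is deceptive on one of them.*

**Proof.** If 3 holds, Proposition 1 and Lemma 6 give 2 and the equality of the confidences. Proposition 2 then gives 1.

If 3 fails, then by Theorem 5 the set $\Theta^r_\psi$ is non-convex on some $\mathcal G_{m,n}$. A system $g\in\mathcal G_{m,n}$ is robust exactly when $[g\ 0]$ is interior to $\Theta_\psi$ in $\mathcal G_{m+p,n}$. This interior is therefore non-convex. By Lemma 7 the confidence is deceptive, and 1 fails.

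It remains to derive 3 from 2. Let $f$ lie between two robust systems $g,g'\in\mathcal G_{m,n}$, with $m\ge1$ arbitrary. In $\mathcal G_{m+p,n}$, let $\Theta_\psi$ agree almost everywhere with a convex set $\Gamma$. The open set $\Theta^r_\psi$ lies in the interior of $\Gamma$, and $\Theta_\psi$ is dense in that interior. For small $\epsilon$ the interior contains $[g\ \epsilon I]$ and $[g'\ \epsilon I]$, and hence $[f\ \epsilon I]$.

So some system $[f'\ \ \epsilon I+d]$ with $\|f'-f\|\le\epsilon/4$ and $\|d\|\le\epsilon/4$ satisfies $\psi$. The Neumann series gives $\mathcal Y(\epsilon I+d)\supseteq\frac34\epsilon\mathcal B$. By (1), the outputs of this system include $\mathcal Y(f)+\frac12\epsilon\mathcal B$. Thus $f$ is robust, and Theorem 5 gives 3. $\square$

Call a formula *bounded-time* if it is built from the propositions by Boolean connectives and $\bigcirc$. For the invariance of such formulae, one input suffices and the fragment of [1] cannot be enlarged.

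**Corollary 9 (Single input).** *Let $\psi=\Box\chi$ with $\chi$ bounded-time. Unless $\psi$ is robustly equivalent to $\Box\bigwedge_{a\in\mathcal A'}\pi_a$ for some $\mathcal A'\subseteq\mathcal A$, there is a model set $\mathcal G_{1,n}$ on which $\Theta_\psi$ is non-convex and the confidence is deceptive.*

**Proof.** By Lemma 7, we may assume that $\Theta_\psi$ has convex interior on every $\mathcal G_{1,n}$.

Let $\chi$ depend on $h+1$ consecutive outputs. For an FIR system $g$, let $\mathcal W(g)$ be the set of all blocks of $h+1$ consecutive values of its outputs. This set is convex and symmetric, and it determines both satisfaction and robust satisfaction of $\psi$. Write $\zeta^T$ for a delay by $T$ steps. If $g$ has length $n$ and $T\ge n+h$, then
$$\mathcal W(g+\zeta^Tf)=\mathcal W(g)+\mathcal W(f),$$
because the two terms use disjoint input samples.

Let $S$ be the linear map that sends a system with columns $g^j$ to the single-input system $\sum_j\zeta^{(j-1)T}g^j$. It preserves $\mathcal W$. Let $f$ lie between robust $g,g'\in\mathcal G_{m,n}$. For small $\epsilon$, the systems $S[g\ \epsilon I]$ and $S[g'\ \epsilon I]$ are robust, so they lie in the interior of $\Theta_\psi$. Hence $S[f\ \epsilon I]\vDash\psi$, and $f$ is robust. By Theorem 5, $\psi$ is robustly equivalent to a gain formula $\phi$, and $\nu_\phi(g)$ depends only on $\mathcal W(g)$.

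Now take $T\ge n+h$ larger than every finite horizon $k$ in $\phi$ and divisible by $2q$ for every period $q$ in $\phi$. The system $\tilde g=\frac12(\zeta^T-\zeta^{2T})g$ has $\mathcal W(\tilde g)=\mathcal W(g)$ and the same infinite-horizon gains as $g$. All the other gains in $\phi$ vanish on $\tilde g$. So $\nu_\phi$ is the maximum of its infinite-horizon gains on FIR systems, and by continuity on all systems. $\square$

### 3.5 Case Study (cont.): False Confidence from One Disjunction

The effect occurs in the Laguerre model of Section 3.2, with a single run from rest. Consider
$$\psi=\bigcirc(y\le0.5)\vee\bigcirc^2(y\ge-0.5),$$
which forbids an initial swing from above the band to below it. Let $h_1,h_2$ be the first two impulse response coefficients, multiplied by $0.2/0.5$. They are linear coordinates on the model set.

A violation requires $h_1u_0>1$ and $h_2u_0+h_1u_1<-1$ for some $|u_0|,|u_1|\le1$. For $h_1>0$ this is possible exactly when
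$$h_1>1\quad\text{and}\quad h_2<h_1^2-h_1.$$
The violating region has a corner at $(1,0)$. The line $(1+\lambda,\,1.8\lambda)$ through it is interior to $\Theta_\psi$ for $\lambda\in(-2,0)\cup(0,0.8)$.

Apply the input $u_t=(-1)^t$, with the noise variance $0.5$ of [1] and a flat prior. As the run grows longer, the uncertainty collapses onto the direction of this line, and the variance of $\lambda$ tends to approximately $0.041$ (see the Appendix). By (2), the mean confidence at the corner then exceeds $0.99$.

By continuity, for every sufficiently long run there are violating systems whose mean confidence exceeds $0.99$. For a gain formula, the mean confidence of a violating system never exceeds $1/2$.

### 3.6 Discussion on the Scope of the Results

Under the operating conditions of Section 2, the fragment of [1] together with the two families of recurrence formulae covers all properties whose robust feasible sets are convex on every FIR model set. Up to robust equivalence, no richer logic over the same labels adds another such property. On FIR model sets with more inputs than outputs, the same boundary separates calibrated from deceptive confidence.

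The violating system in Lemma 7 depends on the design and lies close to the boundary of the feasible set. The lemma rules out a uniform error guarantee, but it does not contradict posterior consistency at a fixed parameter off the boundary. For $p>1$ it uses runs with different noise covariances. For $p=1$ one noise variance suffices, since the regressors can be rescaled.

Theorem 5 uses convexity for every number of inputs. We do not know whether convexity on single-input models alone forces their robust feasible sets to be those of a gain formula, beyond the class in Corollary 9. Non-zero initial sets, asymmetric input sets, zero thresholds, informative priors and experiments under feedback are not covered.

## Appendix: Derivation of the Values in Section 3.5

In the coordinates $(h_1,h_2)$ the transfer function is
$$2.5\,\frac{h_1z+h_2-0.8h_1}{(z-0.4)^2}.$$
Its response to $(-1)^t$ is a multiple of $(-1)^t(h_2-1.8h_1)$ plus an exponentially decaying transient. After $N$ samples, the information form is therefore a positive multiple of $N(h_2-1.8h_1)^2$ plus a convergent remainder. Its inverse tends to $VV^T/\mathcal I$, where $V=(1,1.8)^T$ and $\mathcal I$ is the limiting information in the direction $V$.

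The system with coordinates $V$ has transfer function $2.5(z+1)/(z-0.4)^2$, and its response to $(-1)^t$ is $2.5\,t\,(0.4)^{t-1}$. Hence
$$\mathcal I=\frac{6.25}{0.5}\sum_{t\ge1}t^2(0.16)^{t-1}=12.5\cdot\frac{1.16}{0.84^3}\approx24.46.$$
The limiting variance of $\lambda$ is $1/\mathcal I\approx0.041$. By (2), the limit inferior of the mean confidence at $(1,0)$ is at least
$$\Phi\big(0.8\sqrt{\mathcal I/2}\big)-\Phi\big(-2\sqrt{\mathcal I/2}\big)\approx0.997.$$
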